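\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{prop}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\ecost}{\mathtt{eCost}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Adaptive Data Depth via One Paired Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simplicial depth, introduced by \citet{liu}, ranks the points of a data set from the center outwards. \citet{bl} gave a bandit algorithm that finds the deepest point, and their main theorem bounds the number of sampled point-in-simplex tests it makes. We give a shorter proof of this theorem, with no loss in its constants and half its failure probability. The proof needs no confidence intervals for the depths and no elimination times. One one-sided inequality for the estimated gaps yields both correctness and cost. We also examine the stronger reading of the theorem in which exact depth computations are charged as well. A counterexample shows that the printed bound is false in general under this reading. We prove it with the constant $32$ replaced by $40$, and as printed when the largest depth is at most $0.3$.
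\end{abstract}

\noindent\textbf{Keywords:} multi-armed bandits, simplicial depth, successive elimination, paired comparisons

\section{Introduction and Background}

Choose $d+1$ points at random from a data set in $\R^d$. The probability that their convex hull contains $x$ is the simplicial depth of $x$, and a data point of largest depth is a simplicial median. Depths are expensive to compute but easy to sample. \citet{bl} exploit this by sampling in rounds, discarding points that fall behind, and switching to exact computation once sampling becomes too expensive. Their algorithm discards points only on the basis of \emph{differences} between estimates. We analyze these differences directly, which reduces the proof of their Theorem~1 to one tail bound and one substitution. All references to their paper are to its arXiv version.

After reviewing earlier work, we fix notation and summarize our results in Section~\ref{sec:form}. Section~\ref{sec:alg} states the algorithm and its guarantees. Section~\ref{sec:disc} compares the two proofs and discusses the cost of exact computation, and Section~\ref{sec:conc} concludes. The whole proof of the main theorem is Appendix~\ref{app:main}. The rest of the appendix concerns the stronger reading only.

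\subsection{Related Work on Data Depth}

The depth of one point can be computed exactly in time $O(n\log n)$ for $d=2$ \citep{rr} and $O(n^{d-1})$ for $d\ge3$ \citep{pww}. \citet{bl} use such a method as a black box inside the bandit-based Monte Carlo framework of \citet{bmo}. We leave their algorithm unchanged.

\subsection{Related Work on Multi-Armed Bandits}

The algorithm is a form of successive elimination \citep{emm}, with the schedule of \citet{hillel}. The only earlier proof of the theorem that we know is the original one, which follows the usual pattern. It places every mean in a confidence interval, deduces that the best arm survives, and finds a round by which each other arm is gone. This pattern remains standard; see, for example, \citet[Appendix~F]{bala}.

The ideas we use in its place are also known. Comparing each competitor directly with the best one goes back at least to \citet{paulson}, and appears in \citet{kn} and \citet{kks}. The closest precedent is the fixed-budget medoid analysis of \citet{bt}. They observe that only the differences from the best arm need to concentrate, and that this loses nothing against two intervals of half the width. For linear bandits, \citet{fiez} control the differences between all pairs of active arms and bound the gaps of the arms that remain. Our proof combines the first observation with this way of counting.

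\section{Problem Formulation}\label{sec:form}

Let $\CD=\{x_1,\dots,x_n\}\subset\R^d$ with $n\ge d+1\ge2$, and let $\delta\in(0,1)$. Logarithms are natural unless a base is shown.

\begin{defn}
The sample simplicial depth of $x_i$ is $\mu_i=\P(x_i\in\conv X)$, where $X$ is a uniformly random subset of $\CD$ of size $d+1$.
\end{defn}

For the analysis, label the points so that $\mu_1\ge\dots\ge\mu_n$; ties are allowed. The gaps are $\Delta_i=\mu_1-\mu_i\in[0,1]$. Testing whether a point lies in a given simplex costs one unit, and computing one depth exactly costs $\ecost$ units. Put
\[
H(\Delta)=\frac{1}{\Delta^2}\log\left(\frac{16n}{\delta}\log_2^2\frac{2}{\Delta}\right),\qquad H(0)=\infty .
\]
The bound of \citet[Theorem~1]{bl} is $B_{32}$, where
\[
B_a=n+\sum_{i=1}^n\min\bigl(aH(\Delta_i),\,2\,\ecost\bigr).
\]

\subsection{Results and Contributions}

Two costs must be distinguished. Let $T_i$ be the number of sampled simplices against which $x_i$ is tested. Let $W_i=T_i+\ecost$ if the depth of $x_i$ is computed exactly, and $W_i=T_i$ otherwise. Baharav and Lai introduce their theorem as a bound on the number of tests, and their proof bounds $\sum_iT_i$. This is the result we reprove. The word ``computation'' in their statement can also be read as the total work $\sum_iW_i$, so we treat that quantity too.

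\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
 & Data & Conclusion & Probability\\ \hline
Theorem~\ref{thm:main} & arbitrary & correct output, $\sum_iT_i\le B_{32}$ & at least $1-\delta/2$\\
Corollary~\ref{cor:work} & arbitrary & correct output, $\sum_iW_i\le B_{40}$ & at least $1-\delta/2$\\
Proposition~\ref{prop:shallow} & $\mu_1\le0.3$ & correct output, $\sum_iW_i\le B_{32}$ & at least $1-\delta$\\
Proposition~\ref{prop:counter} & an example in $\R^7$ & $\sum_iW_i>B_{32}$ & more than $\delta$
\end{tabular}
\caption{Guarantees for the number of tests and for the total work.}
\end{table}

\section{The Algorithm}\label{sec:alg}

Set $t_0=0$ and, for $r\ge1$,
\[
\eps_r=2^{-r},\qquad u_r=2\cdot4^r\log(4nr^2/\delta),\qquad t_r=\lceil u_r\rceil .
\]
Let $X_1,X_2,\dots$ be independent copies of $X$. For all $i$ and $r$ define
\[
\hat\mu_i^r=\frac1{t_r}\sum_{j=1}^{t_r}\mathbf 1\{x_i\in\conv X_j\}.
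\]
The algorithm evaluates only some of these averages.

\medskip
\noindent\textbf{Algorithm 1} \citep{bl}. Start with the active set $S_1=\{1,\dots,n\}$. In round $r=1,2,\dots$:
\begin{enumerate}
\item If $t_r>\ecost$, compute $\mu_i$ exactly for all $i\in S_r$ and return a deepest active point.
\item Otherwise obtain $\hat\mu_i^r$ for all $i\in S_r$, by testing $x_i$ against $X_j$ for $t_{r-1}<j\le t_r$.
\item Let $S_{r+1}=\{i\in S_r:\ \hat\mu_k^r-\hat\mu_i^r\le\eps_r\text{ for all }k\in S_r\}$. If one point remains, return it.
\end{enumerate}

\subsection{Theoretical Guarantees}

\begin{thm}[Main Result]\label{thm:main}
On every run, Algorithm~1 stops, with $T_i\le\ecost$ and $W_i\le2\,\ecost$ for all $i$. Its total work is thus at most $2n\,\ecost$. With probability at least $1-\delta/2$ it returns a simplicial median and
\[
T_i\le1+32H(\Delta_i)\quad\text{for all }i,\qquad\text{so that}\qquad\sum_{i=1}^nT_i\le B_{32}.
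\]
These bounds remain true if $\Delta_1=0$ is replaced by $\Delta_2$.
\end{thm}

The last sentence covers the sharper convention used in the original proof. Our proof, given in Appendix~\ref{app:main}, shows that no gap is underestimated by as much as $\eps_r$ in any round $r$. Then no point can remove $x_1$, while $x_1$ removes every point of gap at least $2\eps_r$. The same event controls the total work.

\begin{cor}\label{cor:work}
With probability at least $1-\delta/2$, the conclusions of Theorem~\ref{thm:main} hold and also $W_i\le1+40H(\Delta_i)$ for all $i$, so that $\sum_iW_i\le B_{40}$.
\end{cor}

\section{Discussion}\label{sec:disc}

\subsection{Confidence Intervals for the Depths are Unnecessary}

The original proof begins with a lemma asserting $|\hat\mu_i^r-\mu_i|<\eps_r/2$ for all $i$ and $r$. Two such intervals must then be combined to keep the median active, and combined again to remove each other point by a round $r_i=\lceil\log_2(2/\Delta_i)\rceil$. The proof goes on to bound the number of rounds, with and without ties, and to estimate $t_{r_i}$.

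We keep Hoeffding's inequality and the union bound, but apply them to the quantity that Step~3 inspects. This removes the interval lemma, one of its two tails, and both recombinations. Asking how large the gap of an \emph{active} point can be removes the times $r_i$ and the bounds on the number of rounds. The original argument was already short, so the saving is modest in absolute terms. The new one also uses less information: it needs only that the differences of the rewards lie in $[-1,1]$, and it applies even if the individual estimates are inaccurate.

\subsection{Charging for Exact Computation}

The original proof bounds $T_i$ by $1+32H(\Delta_i)$ and $W_i$ by $2\,\ecost$. The minimum of these two numbers bounds $T_i$, but it need not bound $W_i$. A point that reaches Step~1 in round $r$ pays $t_{r-1}+\ecost$, which can be close to $\frac54t_r$. This explains the constant $40$ in Corollary~\ref{cor:work}. The two corollaries that Baharav and Lai draw from their theorem use it only up to a constant factor, so the change does not affect them.

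When all depths are fairly small, the printed constant can be recovered.

\begin{prop}\label{prop:shallow}
If $\mu_1\le0.3$, then with probability at least $1-\delta$ Algorithm~1 returns a simplicial median and $\sum_iW_i\le B_{32}$.
\end{prop}

For fixed $d\ge2$ this covers all sufficiently large data sets in general position, since these have $\mu_1\le2^{-d}+o(1)$ \citep{barany}. Some hypothesis is necessary.

\begin{prop}\label{prop:counter}
There are a set of $n$ distinct points in $\R^7$ with a unique simplicial median, and a $\delta\in(0,1)$, such that Algorithm~1 with $\ecost=\binom n8$ satisfies $\P(\sum_iW_i>B_{32})>\delta$.
\end{prop}

Here $\binom n8$ is the cost of computing a depth by enumeration. The example is far from general position and its $\delta$ is extremely small, both of which the original statement allows.

\section{Concluding Remarks}\label{sec:conc}

The guarantee of Baharav and Lai follows from a single family of one-sided comparisons with the median. For total work, the bound $B_a$ holds on all data sets when $a=40$ and fails on some when $a=32$. We have not determined the best constant.

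\appendix
\section{Proofs}

We use Hoeffding's inequality \citep[Theorem~2]{hoeffding} in the following form. If $\bar Z$ is the average of $t$ independent random variables with values in $[-1,1]$, then for $s>0$,
\begin{equation}\label{eq:hoeff}
\P(\bar Z\le\E\bar Z-s)\le e^{-ts^2/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The algorithm samples only while $t_r\le\ecost$, and $t_r\to\infty$. So it always stops, with $T_i\le\ecost$ and $W_i\le2\,\ecost$.

The difference $\hat\mu_1^r-\hat\mu_i^r$ is an average of $t_r$ independent variables in $[-1,1]$ with mean $\Delta_i$. By \eqref{eq:hoeff}, the inequality
\begin{equation}\label{eq:key}
\hat\mu_1^r-\hat\mu_i^r>\Delta_i-\eps_r
\end{equation}
fails with probability at most $e^{-t_r\eps_r^2/2}\le\delta/(4nr^2)$. Since $\sum_rr^{-2}<2$, it holds for all $i$ and $r$ with probability at least $1-\delta/2$. Assume that it does.

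The right side of \eqref{eq:key} is at least $-\eps_r$. Hence $x_1$ is never removed, and the output is a deepest point. If $i$ survives round $r$, the left side is therefore at most $\eps_r$, so $\Delta_i<2\eps_r=4\eps_{r+1}$. Thus every $i\in S_r$ has $2^r\Delta_i<4$, the case $r=1$ being trivial. For $\Delta_i>0$, substitute $4^r<16/\Delta_i^2$ and $r<\log_2(4/\Delta_i)\le2\log_2(2/\Delta_i)$ into the definition of $u_r$. As $H(0)=\infty$, we get
\begin{equation}\label{eq:u}
u_r\le32H(\Delta_i)\qquad\text{for all }i\in S_r .
\end{equation}
Taking for $r$ the last executed round in which $i$ is active gives $T_i\le t_r\le1+32H(\Delta_i)$.

Finally, every executed round has an active point other than $x_1$, so it satisfies $2^r\Delta_2<4$. The same substitution therefore applies with $\Delta_2$ in place of $\Delta_1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:work}}

\begin{proof}
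We have $t_{r-1}\le u_r/4$. This is trivial for $r=1$, and for $r\ge2$ it follows from $u_r/4-u_{r-1}=4^r\log\frac r{r-1}\ge1$. Let $r$ be the last executed round in which $i$ is active. Either $W_i=t_r$, or $W_i=t_{r-1}+\ecost$ with $\ecost<t_r$. In both cases
\begin{equation}\label{eq:w}
W_i\le t_{r-1}+t_r\le1+\tfrac54u_r .
\end{equation}
Now apply \eqref{eq:u}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shallow}}

\begin{proof}
If the variables in \eqref{eq:hoeff} have variance at most $v$, Bernstein's inequality \citep[Chapter~2]{blm} bounds the same probability by $\exp\bigl(-ts^2/(2v+4s/3)\bigr)$. For our differences we may take $v=\mu_1+\mu_i\le0.6-\Delta_i$. Let $s=\sqrt{0.6}\,\eps_r$. Whenever $\Delta_i\ge\eps_r$ we have $2v+4s/3\le1.2$, and so
\[
\P\bigl(\hat\mu_1^r-\hat\mu_i^r\le\Delta_i-\sqrt{0.6}\,\eps_r\bigr)\le e^{-t_r\eps_r^2/2}\le\frac{\delta}{4nr^2}.
\]
With probability at least $1-\delta$, none of these events occurs and \eqref{eq:key} always holds. Every survivor of round $r$ then has $\Delta_i<\gamma\eps_r$, where $\gamma=1+\sqrt{0.6}$. Hence $2^r\Delta_i<2\gamma$ on $S_r$, and \eqref{eq:u} improves to $u_r\le8\gamma^2H(\Delta_i)$. By \eqref{eq:w}, $W_i\le1+10\gamma^2H(\Delta_i)$, and $10\gamma^2<32$.
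\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

We build many points whose tests are negatively correlated with those of the median. With probability more than $\delta$ they all reach the exact step, although their gaps are fairly large.

\begin{proof}
Let $m$ be a large integer and $\eps=2^{-m}$. All asymptotic notation refers to $m\to\infty$. Write $Y_i=\mathbf 1\{x_i\in\conv X\}$.

\emph{The data.} Take two distinct parallel $2$-planes in $\R^7$, and odd integers $N,N'$ with $N+N'=\eps^{-2}$, to be chosen below. In the first plane place the vertices of a regular $N$-gon and its center $x_1$. In the second place the vertices of a regular $N'$-gon and $m$ further points, with index set $C$. The center of an odd regular polygon lies on no chord. We can therefore put these $m$ points so near the second center that they lie in exactly the same hulls of polygon vertices as it does. Now $n=\eps^{-2}+m+1$. A point of either plane lies in $\conv X$ if and only if it lies in the hull of the part of $X$ in that plane. In particular, each polygon vertex has depth $8/n$.

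\emph{The depths.} The hull of $k\ge1$ vertices of the $N$-gon misses the center exactly when one of them has all the others among the next $(N-1)/2$ vertices counterclockwise. That vertex is then unique. For $k\le8$, the fraction of such $k$-sets is
\[
N\binom{(N-1)/2}{k-1}\Big/\binom Nk=q_k+O(1/N),\qquad q_k=k2^{1-k},
\]
as in the formula of \citet{wendel}. Put $q_0=1$, and let $g(p)=\E(q_{8-K}-q_K)$ with $K\sim\mathrm{Bin}(8,p)$. The sequence $q_k$ is nonincreasing and nonconstant, so the polynomial $g$ is strictly increasing on $[0,1]$. Also $g(1/2)=0$. Choose $p=1/2+o(1)$ with $g(p)=1.79\eps$, and choose $N$ odd with $N\eps^2=p+O(\eps^2)$.

The set $X$ consists of polygon vertices except with probability $O(m\eps^2)=o(\eps)$. Given that it does, the number of its points in the first plane is within $O(\eps^2)$ of $K$ in total variation. Given this number too, its two parts are independent and uniform. Therefore
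\[
\mu_1-\mu_c=(1.79+o(1))\eps\qquad\text{uniformly in }c\in C.
\]
At $p=1/2$, direct summation gives $\E q_K=2203/4096$ and $\E(q_Kq_{8-K})=898/4096$. So $\mu_1\to1893/4096$, and $x_1$ is the unique median. Fix $c_0\in C$ and let $Z=Y_1-Y_{c_0}$. Then
\[
\Var Z\to\sigma^2=\frac{2(2203-898)}{4096}=\frac{1305}{2048}.
\]

\emph{The parameters.} Let $\ecost=\binom n8$, and define $\delta$ by $u_{m+1}=\ecost+1$. Then $L=\log(1/\delta)$ is positive and of order $n^7$, and
\[
\ecost\sim8L\eps^{-2},\qquad t_m\sim2L\eps^{-2}.
\]
Thus rounds $1,\dots,m$ sample, and round $m+1$ is exact. Let $A$ be the event that $\hat\mu_j^r-\hat\mu_c^r\le\eps_r$ for all $j\le n$, $c\in C$ and $r\le m$. On $A$ all of $C$ reaches round $m+1$, so
\[
\sum_iW_i\ge m(t_m+\ecost)=(10+o(1))\,mL\eps^{-2}.
\]
In $B_{32}$, the term $n$, the median and the polygon vertices together contribute $n+2\,\ecost+O(nL)=O(L\eps^{-2})$. Hence
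\[
B_{32}\le\bigl(32/1.79^2+o(1)\bigr)\,mL\eps^{-2}.
\]
Since $32/1.79^2<9.99$, it remains to show that $\P(A)>\delta$.

\emph{The probability of $A$.} We use a standard change of measure, as in \citet{kcg}. Under $\Q$, let the $X_j$ be independent with density $1+h$ relative to the uniform law, where $h=-\frac54\eps(Z-\E Z)$. For one sample, the new mean of $Z$ and the relative entropy are
\begin{align*}
\E_\Q Z&=\bigl(1.79-\tfrac54\sigma^2+o(1)\bigr)\eps=(0.9934\ldots+o(1))\,\eps,\\
\KL&=\E\bigl[(1+h)\log(1+h)\bigr]=\bigl(\tfrac{25}{32}\sigma^2+o(1)\bigr)\eps^2=(0.4978\ldots+o(1))\,\eps^2 .
\end{align*}
The density is $1+O(\eps)$. So under $\Q$ the means of the $Y_c$, $c\in C$, still differ by $o(\eps)$ and stay bounded away from $0$, while those of the polygon vertices are $o(1)$. Consequently $\E_\Q(Y_j-Y_c)\le0.995\eps$ for all $j$ and all $c\in C$. For $r\le m$ we have $\eps\le\eps_r$ and $t_r\eps_r^2/2\ge L$, so \eqref{eq:hoeff} gives
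\[
1-\Q(A)\le mn^2e^{-0.005^2L}\to0 .
\]
The event $A$ depends only on the first $t_m$ samples. By the data-processing inequality for relative entropy,
\[
t_m\KL\ge\Q(A)\log\frac{\Q(A)}{\P(A)}+(1-\Q(A))\log\frac{1-\Q(A)}{1-\P(A)}\ge\Q(A)\log\frac1{\P(A)}-\log2 .
\]
Thus $\log(1/\P(A))\le(0.996+o(1))L<L$ for large $m$, which means $\P(A)>\delta$.
\end{proof}

\end{document}
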